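# Tight Bounds on the Bits Needed to Share Feasibility Information Deterministically with a Delay Close to the Network Diameter

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper studies how many bits agents must exchange to learn, at every step, whether all their local constraints held $m+s$ steps earlier. The subgradient method of Masubuchi et al. uses $m$ bits per link and step with $s=0$, where $m$ is the diameter. We consider deterministic protocols with arbitrary coding, in the worst case over strongly connected balanced networks of diameter at most $m$ and of any size. For $0\le s\le m/10$, we prove that $\Theta\big(\frac{m}{s+1}\log(s+2)\big)$ bits are necessary and sufficient. For $s=0$ the answer is exactly $m$. The same order holds for bidirectional networks when $s\le m^{1-\varepsilon}$, for fixed $\varepsilon>0$. The logarithm is the cost of time stamps, and our main construction is a very large network on which no coding avoids it.**

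## I. INTRODUCTION

In a network of subsystems that pursue a common objective, each subsystem usually has constraints that the others cannot evaluate. Distributed subgradient methods [1], [2] let such agents optimize by exchanging and averaging decision variables. Masubuchi et al. [3] handle private inequality constraints with one additional service. At every step, each agent passes an $m$-bit register to its neighbors, where $m$ is the diameter. It thereby learns a *flag*, which tells whether all constraints held $m$ steps earlier. No shorter delay is possible. However, the convergence proofs of [3] use $m$ only as the length of the delay, so one may accept a delay $m+s$ in return for shorter messages.

The closest earlier results concern *fixed schedules*, in which each link reports on past steps of prescribed ages. These correspond to labelings of temporal graphs. In our terms, Mertzios, Michail and Spirakis [4] show that two bits suffice if information is collected and then distributed along trees, which gives delay $2m$. They also show that fixed schedules on the directed ring take $\Theta(m/(s+1))$ bits for $s\le m$. Undirected rings are treated in [5], [6]. Arbitrary coding has been studied for the rate of function computation without deadlines [7], [8], and, through time-dependent cuts, for the completion times of unicasts and broadcast [9], [10]. These results do not determine the cost of the flag on general networks.

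In this paper, we determine that cost for deterministic protocols and delays close to the diameter. Let $\beta(m,s)$ be the number of bits per link and step needed for delay $m+s$, in the worst case over strongly connected balanced networks of diameter at most $m$. We prove that $\beta(m,0)=m$ and that

$$\frac1{216}\,\frac{m\log(s+2)}{s+1}\le\beta(m,s)\le 4\,\frac{m\log(s+2)}{s+1},\qquad 0\le s\le \frac m{10}. \tag{1}$$

Thus the register of [3] cannot be shortened by even one bit at its own delay. A delay of $1.1m$ costs $\Theta(\log m)$ bits, although a delay of $2m$ costs at most two. We also show that fixed schedules can still need $\Omega(m)$ bits at delay $1.1m$.

The upper bound adapts the analysis of pipelined flooding [11], and a cut argument gives the lower bound $m/(s+1)$. Our main contribution is the logarithm in the lower bound. We show that, when streams merge along routes of slightly different lengths, any rounding of arrival times accumulates until a deadline is missed. Gallager [12] observed for random message arrivals that delay constraints force timing information to be sent. Our recursion is modeled on Zykov's graphs [13], and Ramsey arguments have long been used to make agents behave alike [14]. The resulting networks have an astronomical number of agents.

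Section II defines the flag problem. Section III gives the protocol and the bounds on rings. Section IV proves the key inequality for an abstract circuit, which Sections V and VI embed in directed and bidirectional networks. Section VII contains examples, and Section VIII concludes.

### *Notation*

Logarithms have base 2, and $[n]=\{1,\dots,n\}$. The $j$-th unit vector is $\mathbf e_j$, the all-ones vector is $\mathbf 1$, and vectors are compared componentwise. Paths are directed and do not repeat nodes. The length of a path is its number of edges, and $d_{\mathcal G}$ is the distance in a graph $\mathcal G$.

## II. PROBLEM FORMULATION

In [3], agents $i=1,\dots,N$ minimize the average of convex functions $f^i$ subject to convex constraints $g^i\le0$. They iterate

$$\xi^i_k=\sum_{l=1}^Nw^{il}x^l_k,\qquad x^i_{k+1}=\xi^i_k-b_kh^i_k, \tag{2}$$

where $W=(w^{il})$ is a doubly stochastic matrix on the communication graph $\mathcal G$. Depending on the flag and on local feasibility, $h^i_k$ is a subgradient of $f^i$, a subgradient of $g^i$, or zero.

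A *violation* is a pair $(i,k)$ with $g^i(\xi^i_k)>0$, and a *pattern* is a set of violations. Fix integers $m\ge1$ and $s\ge0$, and put $D=m+s$.

*Assumption 1:* The graph $\mathcal G$ is finite and strongly connected, and has diameter at most $m$. It is balanced, that is, every node has equal in-degree and out-degree.

The *view* of an agent at time $k$ consists of its own violations at times $\le k$ and the messages sent to it at times $<k$. A *$B$-bit protocol* satisfies the next two assumptions.

*Assumption 2:* At each time $k\ge0$, every edge carries a message in $\{0,1\}^B$ that is a function of the sender's view. The function may depend arbitrarily on $\mathcal G$, the edge and $k$.

*Assumption 3:* For every pattern and every $k\ge D$, the view of each agent at time $k$ determines whether some violation occurred at time $k-D$.

Let $\beta(m,s)$ be the least $B$ such that every graph satisfying Assumption 1 has a $B$-bit protocol. Define $\beta^{\leftrightarrow}(m,s)\le\beta(m,s)$ in the same way for bidirectional graphs, which contain the reverse of each of their edges.

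*Remark 1:* As in [3], the flag protocol sees only the outcomes of the local feasibility tests. It neither reads nor alters the real vectors in (2), in which any number of bits could be hidden. Section VII shows that all patterns used in our lower bounds are produced by (2).

Our lower bounds trace a difference between two runs back to its origin. If the views of an agent differ under two patterns, then either its own violations differ or it has received a differing message. In the second case, the sender's views differed earlier. Repeating this step and deleting closed subwalks gives the following.

*Lemma 1:* Suppose that the views of agent $i'$ at time $k$ differ under two patterns. Then there are a violation $(i,j)$ with $j\le k$, belonging to just one of the patterns, and a path from $i$ to $i'$ whose successive edges carry differing messages at times $j\le t_1<\dots<t_n<k$.

We call this path a *chain*. Its length is at most $k-j$.

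## III. A PROTOCOL THAT FORWARDS TIME STAMPS

First, we describe a protocol. Put $p=\lceil D/(s+1)\rceil$. A *stamp* is a time at which a violation occurred. At time $k$, each agent acts as follows.

- It records the stamps it has received, and records $k$ if its own constraint is violated.
- Among its recorded stamps in $\{k-D+1,\dots,k\}$ that it has not yet sent, it sends the $p$ largest on every outgoing edge. If there are fewer than $p$, it sends them all.
- It reports a violation at time $k-D$ exactly when that stamp is recorded.

A message is specified by at most $p$ ages from $\{0,\dots,D-1\}$. The number of messages is therefore $\sum_{a\le p}\binom Da\le(3D/p)^p\le(3s+3)^p$.

No false stamp is ever recorded. To see that true stamps arrive in time, consider a violation $(i_0,j)$ and a path $i_0,\dots,i_d$ with $1\le d\le m$. Let $S_a(k)$ be the set of stamps $\ge j$ that $i_a$ sends at times $\le k$. We claim that

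$$j\in S_a(j+a+t)\quad\text{or}\quad|S_a(j+a+t)|\ge p(t+1) \tag{3}$$

for $0\le a<d$ and $-1\le t\le s$.

We use induction on $a$ and $t$, the case $t=-1$ being trivial. At time $k=j+a+t\le j+D-1$, no stamp $\ge j$ has expired. If $i_a$ sends $p$ stamps $\ge j$ at time $k$, then (3) follows from the case $(a,t-1)$. Otherwise $i_a$ has now sent all its recorded stamps $\ge j$. If $a=0$, these include $j$. If $a>0$, they include $S_{a-1}(k-1)$, and (3) follows from the case $(a-1,t)$.

The set $S_{d-1}(j+d-1+s)$ lies in $\{j,\dots,j+D-1\}$, which has $D\le p(s+1)$ elements. By (3), it contains $j$. Hence $i_d$ records $j$ by time $j+D$, and we obtain the following.

*Theorem 1:* For all $m\ge1$ and $s\ge0$, with $p=\lceil(m+s)/(s+1)\rceil$,

$$\beta(m,s)\le\Big\lceil\log\sum_{a=0}^{p}\binom{m+s}{a}\Big\rceil\le\lceil p\log(3s+3)\rceil .$$

The protocol requires no knowledge of the network other than $m$.

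Next, we compare this with a time-dependent cut bound, in the spirit of [4], [9]. Take the directed ring $0\to1\to\dots\to m\to0$ and the patterns $\{(j,j):j\in S\}$ for $S\subseteq\{0,\dots,m-1\}$. Given two different sets, let $j$ be the least element belonging to just one of them.

The views of the predecessor of agent $j$ differ at time $j+D$. The resulting chain starts at some $(j',j')$ with $j'\ge j$. It contains the edge $(m-1,m)$, preceded by $m-1-j'$ edges and followed by $j$ edges. So this edge carries differing messages at some time in $[m-1,m-1+s]$. These $s+1$ messages distinguish all $2^m$ sets, which gives $B(s+1)\ge m$.

On the bidirectional ring with agents $0,\dots,2m$, use the sets $S\subseteq\{s,\dots,m-1\}$ and the view of agent $j+m-s$ at time $j+D$. The chain runs in the increasing direction, because the other route has length at least $D+1$. It therefore crosses $(m-1,m)$ at a time in $[m-1,m-1+2s]$. Together with Theorem 1, this proves the following.

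*Theorem 2:* For $0\le s<m$,

$$\beta(m,s)\ge\frac m{s+1},\qquad\beta^{\leftrightarrow}(m,s)\ge\frac{m-s}{2s+1}.$$

In particular, $\beta(m,0)=\beta^{\leftrightarrow}(m,0)=m$.

## IV. A LOWER BOUND FOR CIRCUITS THAT MERGE STREAMS

Fix integers $K,L,q\ge1$, $T>q$ and $R\ge0$, and put

$$M=(K+1)\,(T+1)^{K(T+1)^K}\,2^{RT}.$$

We define circuits recursively.

- The circuit $\mathcal C_0$ consists of $K$ gates, called *leaves*, with labels $1,\dots,K$. They have level 0 and are its outputs.
- To form $\mathcal C_{\ell+1}$, take $M$ disjoint copies of $\mathcal C_\ell$. For every way of choosing one output $u$ and one *lag* $h_u\in\{0,\dots,T\}$ in each copy, add a gate with these $M$ children and lags. The new gates have level $\ell+1$ and are the outputs.

Let $\mathcal C=\mathcal C_{L+2}$. The gates below any gate $v$ form a tree. Denote its set of leaves by $\Lambda_v$. Different children of $v$ have disjoint sets of leaves.

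For $X\subseteq\Lambda_v$, the *arrival time* $r_j(v,X)$ is the least total lag between $v$ and a leaf of $X$ with label $j$. It is $\infty$ if there is no such leaf. Let $X^{-j}$ be $X$ without its leaves of label $j$.

A *behavior* assigns to every gate $v$ and every $X\subseteq\Lambda_v$ a word of $T$ symbols from $\{0,1\}^R$. Write $X\sim_{v,t}X'$ if the words of $X$ and $X'$ at $v$ agree in their first $t$ symbols. This always holds for $t\le0$.

The behavior is *causal* if, for every non-leaf gate $v$, all $X,X'\subseteq\Lambda_v$ and all $t\le T$,

$$X\cap\Lambda_u\sim_{u,\,t-h_u}X'\cap\Lambda_u\ \text{ for all children }u\quad\Longrightarrow\quad X\sim_{v,t}X'. \tag{4}$$

It is *timely* if, for every output $v$ of $\mathcal C$, every $X\subseteq\Lambda_v$ and every $j$,

$$r:=r_j(v,X)\le T-q-1\quad\Longrightarrow\quad X\not\sim_{v,\,r+q+1}X^{-j}. \tag{5}$$

We assume that a causal and timely behavior is given, and derive a lower bound on $R$.

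### *A. Certification times*

Let $c_j(v,X)$ be the largest $t\in\{0,\dots,T\}$ such that $X\sim_{v,t}X'$ for some $X'\subseteq\Lambda_v$ containing no leaf of label $j$. We call such an $X'$ a *witness*. Thus the first $c_j(v,X)$ symbols do not prove that label $j$ is present.

The vector $c(v,X)=(c_j(v,X))_{j\in[K]}$ depends only on the word of $X$ at $v$. For fixed $v$, it therefore takes at most $2^{RT}$ values. Also, $c_j(v,X)=T$ if label $j$ does not occur in $X$.

For a non-leaf gate $v$, put $X_u=X\cap\Lambda_u$ for each child $u$. Then

$$\begin{aligned}r_j(v,X)&=\min_u\{r_j(u,X_u)+h_u\},\\ c_j(v,X)&\ge\min\Big\{T,\ \min_u\{c_j(u,X_u)+h_u\}\Big\}.\end{aligned} \tag{6}$$

For the second line, apply (4) to $X$ and the union of witnesses for the children.

### *B. A subcircuit that certifies on time*

Call a gate $u$ *late* if $c_j(u,X)\ge r_j(u,X)+q+1$ for some $j$ and $X$. Suppose that each of the $M$ copies of $\mathcal C_{L+1}$ in $\mathcal C$ has a late output. We derive a contradiction by a fooling-set argument.

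There are at most $KT$ possible pairs $(j,r_j(u,X))$. Hence $n=2^{RT}$ late outputs $u_1,\dots,u_n$ from different copies share one pair $(j,r)$. Let $X_1,\dots,X_n$ be the corresponding sets and $X'_1,\dots,X'_n$ their witnesses. Choose an output $v$ of $\mathcal C$ that has $u_1,\dots,u_n$ as children of lag 0, and put

$$Y_a=X'_1\cup\dots\cup X'_a\cup X_{a+1}^{-j}\cup\dots\cup X_n^{-j},\qquad a=0,\dots,n.$$

Two of these $n+1$ sets, say $Y_a$ and $Y_{a'}$ with $a<a'$, have the same word at $v$. Let

$$Y=Y_a\cup X_{a+1}\cup\dots\cup X_{a'}.$$

Then $Y^{-j}=Y_a$ and $r_j(v,Y)=r\le T-q-1$. Replacing $X_{a+1},\dots,X_{a'}$ by their witnesses turns $Y$ into $Y_{a'}$, so (4) gives $Y\sim_{v,r+q+1}Y_{a'}$. Hence $Y\sim_{v,r+q+1}Y^{-j}$, contradicting (5).

Therefore some copy $\mathcal C'$ of $\mathcal C_{L+1}$ has no late output. Every other gate of $\mathcal C'$ is a child of lag 0 of a gate of $\mathcal C'$. By (6), a gate with a late child of lag 0 is itself late. Consequently, no gate of $\mathcal C'$ is late.

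### *C. Accumulation of delay*

For a gate $v$ of $\mathcal C'$, a label $j$ and a vector $\pi\in\{0,\dots,T\}^K$, define

$$\delta_v(j,\pi)=\max\{\pi_j-r_j(v,X):\ X\subseteq\Lambda_v,\ c(v,X)\ge\pi\}. \tag{7}$$

This measures how long label $j$ can be kept waiting while every label $l$ stays uncertified for $\pi_l$ symbols. The empty set is always admissible, with value $-\infty$. Since $v$ is not late, $\delta_v\le q$.

Call $v$ *full* if $\delta_v\ge0$ everywhere. Below, $\mathbf E$ denotes the average over $\pi$ uniform in $\{0,\dots,T-1\}^K$. Put

$$\Phi(v)=\frac1K\sum_{j=1}^K\mathbf E\,\delta_v(j,\pi),\qquad\theta=1-\frac qT-\frac{RT+K}{K\log T}.$$

We show by induction on $\ell=0,\dots,L$ that every copy of $\mathcal C_{\ell+1}$ in $\mathcal C'$ has a full output $v$ with $\Phi(v)\ge\ell\theta$.

For $\ell=0$, choose $v$ whose children include all $K(T+1)$ combinations of label and lag. Let $X$ consist of one child with label $j$ and lag $\pi_j$. By (6), $X$ is admissible in (7) and has value 0. So $v$ is full.

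For the induction step, take the outputs supplied by the hypothesis in the $M$ constituent copies. Their functions $\delta$ have $K(T+1)^K$ arguments and take values in $\{0,\dots,q\}$. By the choice of $M$, some $K+1$ of these outputs, say $u_0,\dots,u_K$, have the same function $\delta$. Choose an output $v$ that has $u_0$ as a child of lag 1 and $u_1,\dots,u_K$ as children of lag 0.

Using sets below $u_1$ in (6) gives $\delta_v\ge\delta$, so $v$ is full. Now fix $\pi\in\{0,\dots,T-1\}^K$. We bound $\delta_v(j,\pi+\mathbf e_j)$ in two ways.

1) Take a set below $u_0$ that attains $\delta(j,\pi)$. At $v$, its arrival time is larger by one, and its vector $c$ is at least $\pi+\mathbf 1$. Hence $\delta_v(j,\pi+\mathbf e_j)\ge\delta(j,\pi)$.

2) For each $j\in[K]$, take a set below $u_j$ that attains $\delta(j,\pi)$. Let $X(\pi)$ be the union of these $K$ sets, and write $c(\pi)=c(v,X(\pi))$. By (6), $c(\pi)\ge\pi$ and $r_j(v,X(\pi))\le\pi_j-\delta(j,\pi)$ for every $j$. If $c_j(\pi)\ne\pi_j$, then $X(\pi)$ is admissible for $\pi+\mathbf e_j$, and so $\delta_v(j,\pi+\mathbf e_j)\ge\delta(j,\pi)+1$.

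Let $Z(\pi)$ be the number of labels $j$ with $c_j(\pi)=\pi_j$. The two bounds give

$$\sum_j\delta_v(j,\pi+\mathbf e_j)\ge\sum_j\delta(j,\pi)+K-Z(\pi). \tag{8}$$

The vectors $c(\pi)$ lie in a set $F$ of size at most $2^{RT}$. By Jensen's inequality and the independence of the coordinates of $\pi$,

$$T^{\mathbf EZ}\le\mathbf E\,T^Z\le\sum_{c\in F}\mathbf E\,T^{|\{j:\,c_j=\pi_j\}|}\le2^{RT}\Big(1+\frac{T-1}T\Big)^K\le 2^{RT+K}. \tag{9}$$

Thus $\mathbf EZ\le(RT+K)/\log T$. Moreover, $0\le\delta_v\le q$, so telescoping over $\pi_j$ gives

$$\mathbf E\{\delta_v(j,\pi+\mathbf e_j)-\delta_v(j,\pi)\}\le q/T.$$

Averaging (8), we obtain

$$\Phi(v)\ge\Phi(u_0)+1-\frac qT-\frac{\mathbf EZ}K\ge\Phi(u_0)+\theta,$$

which completes the induction. Since $\Phi\le q$, it follows that $L\theta\le q$. We have proved the following.

*Lemma 2:* If $\mathcal C$ has a causal and timely behavior, then

$$RT\ge K\Big\{\Big(1-\frac qT-\frac qL\Big)\log T-1\Big\}. \tag{10}$$

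## V. A NETWORK THAT FORCES THE LOGARITHM

We now build a network on which every $B$-bit protocol yields a causal and timely behavior. One symbol will represent $\gamma$ consecutive messages, so $R=\gamma B$. Besides the parameters of Section IV, fix integers $\gamma,\Delta\ge1$, and assume that

$$\gamma(q+1)>s,\qquad K+(L+4)(\Delta+1)+\gamma T+s+9\le m. \tag{11}$$

Let $\rho$ be the odd number in $\{s+5,s+6\}$, and put $\kappa_\ell=\rho+K+\Delta+\ell(\Delta+1)$. Then (11) implies

$$\kappa_{L+2}+\gamma T\le m-\Delta-5. \tag{12}$$

### *A. An acyclic skeleton*

Let $\Lambda$ be the set of all leaves of $\mathcal C$. Choose $Q$ such that every coloring of $[Q]^\Lambda$ with $2^{RT|\Lambda|}$ colors is constant on some product of two-element sets. The existence of $Q$ is a standard Ramsey fact [15]. It follows by induction on the number of coordinates, with the number of colors fixed: among sufficiently many values of the last coordinate, two induce the same coloring of the grid needed for the remaining coordinates.

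Define a directed graph $\mathcal H$ as follows. Each gate is represented by an edge with its own two endpoints, called its *start* and *end*. All paths below have new interior nodes.

1) For each $\lambda\in\Lambda$, take $Q$ edges named $\langle\lambda,1\rangle,\dots,\langle\lambda,Q\rangle$. For each $\psi\in[Q]^\Lambda$, form a copy $\mathcal C^\psi$ of $\mathcal C$ in which leaf $\lambda$ is the edge $\langle\lambda,\psi_\lambda\rangle$ and all other gates are new. Join the end of each child of lag $h$ to the start of its parent by a path of length $\Delta+\gamma h$.

2) For each $j\in[K]$ and $\phi\in[Q]^\Lambda$, add a *source* $\sigma=\sigma(j,\phi)$ and a path of length $\rho$ from $\sigma$ to a new node $\hat\sigma$. For every leaf $\lambda$ with label $j$, join $\hat\sigma$ to the start of $\langle\lambda,\phi_\lambda\rangle$ by a path of length $\Delta+K-j$.

3) For each output $v$ of each $\mathcal C^\psi$ and each $n\in\{\Delta,\dots,m\}$, add a path of length $n$ from the end of $v$ to a new node $\hat\tau$. Continue it by a path of length $\rho$ to a new *sink* $\tau$.

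The paths from $\sigma$ to $\hat\sigma$ and from $\hat\tau$ to $\tau$ are *stems*. The other paths just added are *connectors*, and each has length at least $\Delta$. The nodes of the stems, except $\hat\sigma$ and $\hat\tau$, are *outer*. All other nodes of $\mathcal H$ are *inner*.

A path of $\mathcal H$ from $\sigma(j,\phi)$ to the start of a gate of level $\ell$ has length $\kappa_\ell-j+\gamma r$, where $r$ is its total lag. We will extend $\mathcal H$ to a graph $\mathcal G$ that satisfies Assumption 1 and the following conditions.

- **(N1)** Every path of $\mathcal G$ from $\sigma(j,\phi)$ to the start of a gate of level $\ell$, of length less than $\kappa_\ell-j+\gamma T$, is a path of $\mathcal H$.
- **(N2)** If $d_{\mathcal H}(\sigma,\tau)=m$ for a source $\sigma$ and a sink $\tau$, then every path of $\mathcal G$ from $\sigma$ to $\tau$ of length at most $m+s$ ends with the output gate, connector and stem that lead to $\tau$.

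By (12), the paths in (N1) have length less than $m-\Delta-6$.

### *B. From a protocol to a behavior*

Suppose that such a graph $\mathcal G$ has a $B$-bit protocol. We use only patterns made of violations of the form $(\sigma(j,\phi),j)$. The *word* of a gate of level $\ell$ consists of its messages at times $\kappa_\ell,\dots,\kappa_\ell+\gamma T-1$, grouped into $T$ symbols.

Compare two such patterns. Suppose that a gate $v$ of level $\ell$ carries differing messages at a time $k<\kappa_\ell+\gamma T$. By Lemma 1 and (N1), a chain leads to the start of $v$ inside $\mathcal H$. This has three consequences.

(a) We have $k\ge\kappa_\ell$.

(b) If $v$ is a leaf, the chain starts at a source joined to $v$. So the word of a leaf depends only on the violations of the sources joined to it.

(c) If $v$ is not a leaf, the chain crosses a child $u$ at a time between $\kappa_{\ell-1}$ and $k-\Delta-1-\gamma h_u$. So a difference in the first $t$ symbols of $v$ implies a difference in the first $t-h_u$ symbols of some child $u$.

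Color each $\phi\in[Q]^\Lambda$ by a list of $|\Lambda|$ words. The entry for a leaf $\lambda$ with label $j$ is the word of $\langle\lambda,\phi_\lambda\rangle$ under the single violation $(\sigma(j,\phi),j)$. By the choice of $Q$, the color is constant on some product $\prod_\lambda\{\psi_\lambda,\psi'_\lambda\}$ with $\psi_\lambda\ne\psi'_\lambda$. We work in $\mathcal C^\psi$.

For $X\subseteq\Lambda$, define a pattern $V(X)$ as follows. For each label $j$ occurring in $X$, it contains the one violation $(\sigma(j,\phi),j)$ given by

$$\phi_\lambda=\begin{cases}\psi_\lambda&\text{if }\lambda\in X\text{ and }\lambda\text{ has label }j,\\ \psi'_\lambda&\text{otherwise.}\end{cases}$$

In $\mathcal C^\psi$, this source is joined to exactly the leaves of $X$ with label $j$. By (b) and the constancy of the color, the word of leaf $\lambda$ under $V(X)$ depends only on whether $\lambda\in X$. By (c) and induction on the level, the word of any gate $v$ depends only on $X\cap\Lambda_v$. These words form a behavior, and (c) shows that it is causal.

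To verify (5), let $v$ be an output of $\mathcal C^\psi$, let $X\subseteq\Lambda_v$, and suppose that $r=r_j(v,X)\le T-q-1$. The patterns $V(X)$ and $V(X^{-j})$ differ in just one violation $(\sigma,j)$. The distance in $\mathcal H$ from $\sigma$ to the start of $v$ is $d=\kappa_{L+2}-j+\gamma r$. Since $\gamma r\le\gamma T-s-1$, (12) gives

$$m-d-1-\rho\ge\Delta+5+j+s-\rho\ge\Delta.$$

Hence $v$ has a sink $\tau$ with $d_{\mathcal H}(\sigma,\tau)=m$.

Only one of the two patterns has a violation at time $j$, so the views of $\tau$ at time $j+m+s$ differ. By Lemma 1 and (N2), the gate $v$ carries differing messages at a time

$$k\le j+m+s-(m-d)=\kappa_{L+2}+\gamma r+s<\kappa_{L+2}+\gamma(r+q+1).$$

By (a), this time lies within the first $r+q+1$ symbols. The behavior is thus timely, and Lemma 2 yields the following.

*Lemma 3:* Suppose that (11) holds and that an extension $\mathcal G$ of $\mathcal H$ satisfies (N1) and (N2). If $\mathcal G$ has a $B$-bit protocol, then (10) holds with $R=\gamma B$.

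### *C. A balanced extension*

Let $s\ge3$, $\gamma=\Delta=1$, $q=s$ and $L,T>s$. Condition (11) becomes $K+2L+T+s+17\le m$, which implies $m\ge4s+21\ge3\rho+6$.

First, add the edge $(\hat\sigma,\hat\tau)$ for every source $\sigma$ and sink $\tau$ with $d_{\mathcal H}(\sigma,\tau)>m$, including infinite distance. Call the result $\mathcal H^+$. In it, every source reaches every sink within $m$ edges.

Let $P$ be the even number in $\{m-\rho-4,\,m-\rho-3\}$, so that $P\ge2\rho+2$. Add *hubs* $z_2,z_4,\dots,z_{P-2}$, and assign *positions* modulo $P$. Inner nodes have position 0, and $z_a$ has position $a$. An outer node has position $P-a$ if it lies $a$ edges before $\hat\sigma$, and position $a$ if it lies $a$ edges after $\hat\tau$.

A *return route* raises the position by one at every edge. It uses the hub at each even intermediate position and a new node at each odd intermediate position. Add the following return routes:

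- from $i'$ to $i$, of length $P$, for every edge $(i,i')$ of $\mathcal H^+$ between inner nodes;
- from every inner node to itself, of length $P$;
- from every $\hat\sigma$ to $\sigma$, and from every $\tau$ to $\hat\tau$, of length $P-\rho$.

This defines $\mathcal G$. Its edges split into cycles, so it is balanced.

We check the diameter. Any hub reaches any other within $P-2$ edges, and $d_{\mathcal G}(z_a,z_{a'})\le a'-a$ for $a\le a'$. Every node that is not outer reaches a hub, and is reached from a hub, within 3 edges. For outer nodes, the following bounds hold.

| Outer node on | Reaches | Is reached from |
|---|---|---|
| a source stem | $z_2$ within $\rho+2$ edges | $z_{P-\rho-1}$ within $\rho$ edges |
| a sink stem | $z_{\rho+1}$ within $\rho$ edges | $z_{P-2}$ within $\rho+2$ edges |

If at most one of two nodes is outer, their distance is therefore at most $P+\rho+3\le m$. Between two outer nodes of the same kind it is at most $P+\rho-1$, and from a sink stem to a source stem it is at most $P-2$. From a source stem to a sink stem it is at most $m$ already in $\mathcal H^+$. So Assumption 1 holds.

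Every edge either joins two inner nodes in $\mathcal H^+$ or raises the position by one. A path that leaves the inner nodes therefore needs $P$ edges to return to them. Also, a path from a source to an inner node begins with the source's stem, and a path from an inner node to a sink ends with the sink's stem. Consequently, a path not contained in $\mathcal H^+$ has length

- at least $\rho+P\ge m-4$, if it leads from a source to a gate;
- at least $2\rho+P>m+s$, if it leads from a source to a sink.

So the paths in (N1) and (N2) lie in $\mathcal H^+$. There, an added edge $(\hat\sigma,\hat\tau)$ can be preceded only by the stem of $\sigma$ and followed only by the stem of $\tau$. It thus occurs in none of these paths, and (N1) and (N2) hold.

Apply Lemma 3 with $B=\beta(m,s)$. For $s\ge3$, $L,T>s$ and $K=m-2L-T-s-17\ge1$, we obtain

$$\beta(m,s)\ge\frac KT\Big\{\Big(1-\frac sT-\frac sL\Big)\log T-1\Big\}. \tag{13}$$

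If $2^{12}\le s\le m/10$, take $T=3s$ and $L=2s$. Then $K\ge m/6$, and the expression in braces is at least $\frac1{12}\log(3s)$. This gives the lower bound in (1). If $s<2^{12}$, that bound follows from Theorem 2. The upper bound in (1) follows from Theorem 1, because $p\le1.2m/(s+1)$ and $3s+3\le(s+2)^2$.

When $s$ and $m/s$ are both large, we can instead take $T=2s$ and $L=\lceil\sqrt{ms}\rceil$ in (13), so that $K=(1-o(1))m$. We arrive at the main result.

*Theorem 3:* Under Assumptions 1–3, the bounds (1) hold for all integers $m\ge1$ and $0\le s\le m/10$. Moreover, as $s\to\infty$ and $m/s\to\infty$,

$$\Big(\frac14-o(1)\Big)\frac{m\log s}s\le\beta(m,s)\le(1+o(1))\frac{m\log s}s.$$

*Remark 2:* The same construction gives a stronger bound for fixed schedules. Suppose that every edge has a fixed set of at most $B$ ages $a$, and reports at time $k$ whether its sender knows of a violation at time $k-a$. The register of [3] uses all $m$ ages.

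Take $K=1$. The only possible witness is then the empty set. A message can differ from its value under the empty pattern only at a time $1+a$, where $a$ is one of the edge's ages. So $c_1(v,X)$ takes at most $B$ values below $T$, and (9) can be replaced by $\mathbf EZ\le B/T$. This gives $B\ge T(1-s/T-s/L)$.

For $m\ge120$ and $3\le s\le m/10$, we may take $T=L=\lfloor m/4\rfloor$. Fixed schedules therefore need at least $\lfloor m/4\rfloor-2s$ bits in the worst case. At $s=\lfloor m/10\rfloor$ this is $\Omega(m)$, whereas Theorem 1 uses $O(\log m)$ bits.

## VI. A NETWORK WITH BIDIRECTIONAL LINKS

With two-way links, information can flow from a parent back to its children. We make the connectors so long that this information arrives too late to matter.

Let $1\le s\le m/180$, and set

$$q=\min\Big\{s,\Big\lfloor\frac m{180s}\Big\rfloor\Big\},\quad\gamma=\Big\lceil\frac sq\Big\rceil,\quad T=L=4q,\quad\Delta=\gamma T,\quad K=m-90qs.$$

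Then $s<\Delta\le8s$ and $K\ge m/2$. Condition (11) holds because $(L+4)(\Delta+1)\le72qs$ and $\gamma T+s+9\le18s$. Also, $m-2\rho>s$.

Make every edge of $\mathcal H$ bidirectional, and call the result $\overline{\mathcal H}$. Refer to sources and sinks as *terminals*. Form $\mathcal G$ by adding bidirectional paths in two stages.

1) For any two distinct terminals $\omega,\omega'$, join $\hat\omega$ and $\hat\omega'$ by a *bypass* of length $m-2\rho$, unless they are a source and a sink at distance at most $m$ in $\mathcal H$.

2) Add a node $z$. Join it by a *spoke* of length $\mu=\lfloor(m-\rho)/2\rfloor$ to every node constructed so far that is not outer.

Outer nodes are within $\mu+\rho$ edges of $z$, and all other nodes are within $\mu$ edges. If at most one of two nodes is outer, their distance is thus at most $2\mu+\rho\le m$. Any two terminals are at distance at most $m$, so the same holds for any two outer nodes. Hence Assumption 1 holds.

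Consider a path as in (N1). If it used a spoke, it would pass through $z$ and have length at least $\rho+2\mu\ge m-1$. If it used a bypass but no spoke, its length would be at least $m-\rho>m-\Delta-6$. So it lies in $\overline{\mathcal H}$, where sink connectors and the stems of other sources are dead ends.

The path must cross a gate of each level $0,\dots,\ell-1$. Give the nodes $\hat\sigma$ level $-1$, so that each connector on the path changes the level by one. If some connector is traversed backward, the path uses at least $\ell+3$ connectors. Its length is then at least

$$\rho+K-j+(\ell+3)\Delta+\ell=\kappa_\ell-j+2\Delta,$$

which is too large. So all connectors are traversed forward. The end of a gate can then be reached only through that gate, and (N1) follows.

Next, consider a path as in (N2). A spoke would give it length at least $2\rho+2\mu>m+s$. No bypass joins $\hat\sigma$ to $\hat\tau$, so a path that uses a bypass must also use a connector or a second bypass. Its length would then exceed $2\rho+(m-2\rho)+s$. The path therefore lies in $\overline{\mathcal H}$. There, the output gate leading to $\tau$ separates a tree containing $\tau$ from all sources, which proves (N2).

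Lemma 3, applied with $B=\beta^{\leftrightarrow}(m,s)$, now gives

$$8sB\ge\gamma TB\ge K\Big(\frac12\log(4q)-1\Big)\ge\frac m4\log q.$$

If $s\le m^{1-\varepsilon}$ and $m$ is large in terms of $\varepsilon$, then $\log q\ge\frac\varepsilon2\log s$. Using Theorem 2 for $s\le1$ and Theorem 1 for the upper bound, we obtain the following.

*Theorem 4:* Under Assumptions 1–3, for $1\le s\le m/180$,

$$\beta^{\leftrightarrow}(m,s)\ge\frac m{32s}\log\min\Big\{s,\Big\lfloor\frac m{180s}\Big\rfloor\Big\}.$$

For every fixed $\varepsilon\in(0,1)$, we have $\beta^{\leftrightarrow}(m,s)=\Theta\big(\frac m{s+1}\log(s+2)\big)$ as $m\to\infty$, uniformly for $0\le s\le m^{1-\varepsilon}$. The constants depend on $\varepsilon$.

## VII. EXAMPLES

First, consider lengthening the delay by ten percent. For $m=100$ and $s=10$, Theorem 1 has $p=10$ and uses 46 bits in place of 100. For $m=1000$ and $s=100$, it has $p=11$ and uses 86 bits in place of 1000.

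Second, we realize the patterns of our lower bounds by optimization problems with affine constraints. The proofs involve only times up to $m+D$. In each pattern, an agent $i$ has at most one violation $(i,j)$, and in that case some agent is at distance at least $j+1$ to $i$. This is clear on the rings. In Section V it follows from $d_{\mathcal G}(\hat\sigma,\sigma)=P-\rho>K$. In Section VI, every source reaches an output with total lag 0, and by (N1) and (N2) one sink of that output is at distance exactly $m$.

Take $W=I-\alpha\mathcal L$, where $\mathcal L$ is the Laplacian of the balanced graph. For small $\alpha>0$, this matrix is doubly stochastic and nonsingular, with positive diagonal. Let the decision variables lie in $\mathbf R^N$, and choose the initial values so that $\xi^i_0=\mathbf e_i$. Without subgradient steps, coordinate $l$ of $\xi^i_k$ is $(W^k)_{il}$. It is positive exactly when $d_{\mathcal G}(l,i)\le k$.

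Let all $f^i$ be zero, and let $g^i=-1$ for agents without a violation. For a violation $(i,j)$, choose agents $l,l'$ with $d_{\mathcal G}(l,i)=j$ and $d_{\mathcal G}(l',i)=j+1$, and set

$$g^i(x)=\zeta\Big(\langle\mathbf e_l-C\mathbf e_{l'},\,x\rangle-\tfrac12(W^j)_{il}\Big),\qquad C,\zeta>0.$$

Along the trajectory without subgradient steps, this function is negative for $k<j$ and positive for $k=j$. For large $C$, it is negative for $j<k\le m+D$. All subgradient steps have size $O(\zeta)$, whatever the flags are, so for small $\zeta$ the signs are the same along the actual trajectory.

The functions are convex and Lipschitz, and $x=0$ is optimal and strictly feasible, as [3] requires. Hence our lower bounds hold even if the flag must be correct only on patterns generated by (2) for such problems.

## VIII. CONCLUSION

We determined the worst-case number of bits that deterministic protocols need to deliver the feasibility flag with delay $m+s$. It is exactly $m$ for $s=0$, and $\Theta\big(\frac m{s+1}\log(s+2)\big)$ for $s\le m/10$. In this range, forwarding the newest time stamps is optimal up to a constant factor, even among protocols that know the whole network and use arbitrary coding.

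The bounds concern the exact flag, and do not apply to optimization methods that avoid it. We have not determined the order for $m/10<s<m$, or for bidirectional networks with $s=m^{1-o(1)}$. It also remains open whether the logarithm is needed for randomized protocols, or on networks whose size is polynomial in $m$.
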